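# The Cost of Smoothing in the Dai–Yuan Conjugate Gradient Method for Nonsmooth Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothing conjugate gradient method of Chu, Du and Su cuts the smoothing parameter whenever the gradient is small, and keeps its Dai–Yuan direction across the cut. We ask what this costs. For a class of uniformly well-conditioned problems in two variables, one cut at which the direction is not almost parallel to the smoothing path jams the method permanently: $i$ cuts then need at least $\exp(ci^2)$ iterations. For $F(s,t)=(s,|t|)$, with exact line searches and a reduction factor $m_1\in[1/4,1)$, an open set of starting points needs $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2\ln(1/m_1))\big)$ iterations to reach accuracy $\varepsilon$. Restarting at each cut reduces this to $O(\ln^2(1/\varepsilon))$. We also show that the smoothing can be dropped. In any dimension, the Dai–Yuan method with weak Wolfe steps converges R-linearly on a piecewise smooth, possibly nonconvex function, provided that the initial level set is bounded and its only Clarke stationary point is a sharp minimizer.

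**Keywords:** smoothing Fischer–Burmeister function; Dai–Yuan method; iteration complexity; piecewise smooth function

## 1. Introduction

Let $F:R^n\to R^n$ be locally Lipschitz. The nonsmooth complementarity problem asks for a vector $x=(x^{(1)},\dots,x^{(n)})^T$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.\tag{1}$$

A standard approach uses smooth approximations $\tilde F(\cdot,\mu)$, $\mu>0$, of $F=\tilde F(\cdot,0)$, and the smoothed Fischer–Burmeister merit function

$$\Psi_\mu(x)=\frac12\sum_{j=1}^n\Big(\sqrt{(x^{(j)})^2+\tilde F_j(x,\mu)^2+\mu}-x^{(j)}-\tilde F_j(x,\mu)\Big)^2 .$$

The zeros of $\Psi=\Psi_0$ are the solutions of Problem (1).

Chu, Du and Su [1] minimize $\Psi_\mu$ with the Dai–Yuan direction [2] and an Armijo-type line search [3]. As in [4], they multiply $\mu$ by a fixed factor whenever the gradient norm falls below a multiple of $\mu$. The direction is never restarted. Their convergence theorem states that $\mu$ and a subsequence of the gradients tend to zero, without a rate. We ask two questions. What does it cost to carry the direction from one merit function to the next? Does the Dai–Yuan method need the smoothing at all?

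Polynomial complexity bounds are known for other smoothing methods (such as [5,6]). The closest work on the first question is Powell's example [7]. On $\|x\|^2$ in the plane, the Fletcher–Reeves method with exact line searches preserves the angle between the direction and the gradient, so a bad direction stays bad. The rate there is still linear. See [8] for worst-case results on a fixed strongly convex function. We show that smoothing creates a bad direction and then worsens it at every cut, by a growing factor (Theorem 1). The resulting iteration count exceeds every power of $1/\varepsilon$, and for exact line searches we find the leading term of its logarithm (Theorem 4).

On the second question, methods of conjugate gradient type have been designed for nonsmooth functions (see [9,10]). Lewis and Overton [11] observed that the unmodified BFGS method often converges linearly on such functions. However, the gradient method and memoryless BFGS can fail [12,13], counterexamples for BFGS are given in [14], and the analysis of piecewise smooth functions in [15] rests on unproved assumptions about the quasi-Newton matrices. Theorem 3 gives a linear rate for the Dai–Yuan formula at sharp minimizers of functions with nonlinear smooth pieces. We know of no published result of this kind for a classical conjugate gradient formula.

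We write $\partial_Bf(x)$ for the set of limits of gradients of $f$ at points tending to $x$. Its convex hull is the Clarke subdifferential $\partial f(x)$, and $x$ is *stationary* if $0\in\partial f(x)$ (see [16]). A function is *piecewise smooth* if it is locally a continuous selection of finitely many $C^1$ functions (see [17]).

Section 2 treats the smoothing method, Section 3 treats the method without smoothing, and Section 4 compares them on an explicit problem.

## 2. The Smoothing Method and Its Iteration Count

The Dai–Yuan direction is

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}\,d_k.\tag{2}$$

In [1], $x_{k+1}=x_k+\alpha_kd_k$, $g_0=\nabla\Psi_{\mu_0}(x_0)$ and $g_{k+1}=\nabla\Psi_{\mu_k}(x_{k+1})$. The step is found by backtracking until

$$\Psi_{\mu_k}(x_{k+1})\le\Psi_{\mu_k}(x_k)+\delta\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_{k+1}\le-\sigma\|g_{k+1}\|^2.\tag{4}$$

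After $\mu$ has changed, $d_k$ need not be a descent direction. We therefore allow a wider choice of steps.

**Algorithm 1: Smoothing Dai–Yuan Method**

(S.0) Take $x_0\in R^n$, $\mu_0,m>0$, $m_1,\delta\in(0,1)$, $\sigma\in(0,1]$ and $k=0$.

(S.1) Choose any $\alpha_k>0$ satisfying (3) and (4). Directly after a cut, any real $\alpha_k$ satisfying (4) and $\Psi_{\mu_k}(x_{k+1})\le\Psi_{\mu_k}(x_k)$ is also allowed.

(S.2) If $\|g_{k+1}\|<m\mu_k$, make the *cut* $\mu_{k+1}=m_1\mu_k$. Otherwise put $\mu_{k+1}=\mu_k$.

(S.3) Increase $k$ by one and return to (S.1).

A run ends if its line search fails or if $g_k=0$, in which case $d_k=0$. Every run of the method in [1] is a run of Algorithm 1. The *exact line search* minimizes $\Psi_{\mu_k}$ over the whole line.

The first lemma is a rescaled form of the identities of Dai and Yuan [2].

**Lemma 1.** *Let $d_k$ be defined by (2) from nonzero vectors $g_k$. Put $\lambda_k=-1/(g_k^Td_k)$, $u_k=\lambda_kd_k$, $U_k=\|u_k\|$ and $r_{k+1}=g_{k+1}^Tu_k$. Then $g_k^Tu_k=-1$ and*

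$$u_{k+1}=u_k-\lambda_{k+1}g_{k+1},\qquad\lambda_{k+1}=\frac{1+r_{k+1}}{\|g_{k+1}\|^2},\qquad U_{k+1}^2=U_k^2+\frac{1-r_{k+1}^2}{\|g_{k+1}\|^2}.\tag{5}$$

*Condition (4) is equivalent to $0<1+r_{k+1}\le1/\sigma$.*

**Proof** The denominator in (2) equals $(1+r_{k+1})/\lambda_k$. Multiplying (2) by $g_{k+1}^T$ gives $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2/(1+r_{k+1})$. This proves the formula for $\lambda_{k+1}$ and the last assertion. Multiplying (2) by $\lambda_{k+1}$ gives the formula for $u_{k+1}$, and taking squared norms gives the remaining one. ∎

We put $t_k=\alpha_k/\lambda_k$, so that $x_{k+1}=x_k+t_ku_k$. Let $\nu_i=\mu_0m_1^i$ and $f_i=\Psi_{\nu_i}$.

**Assumption 1.** The dimension is $n=2$, and there are $\ell,L,M,\gamma>0$ such that the following hold for all $i$.

(i) $\ell I\preceq\nabla^2f_i\preceq LI$, and $\nabla^2f_i$ is Lipschitz with constant $M/\sqrt{\nu_i}$.

(ii) At the minimizer $\bar x_i$ of $f_i$, the eigenvalues $\ell_i<L_i$ of the Hessian satisfy $L_i-\ell_i\ge\gamma$.

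(iii) If $w_i$ is a unit eigenvector for $\ell_i$, then $\|\bar x_{i+1}-\bar x_i\|\le M\sqrt{\nu_i}$ and $|w_i^T(\bar x_{i+1}-\bar x_i)|\ge\gamma\sqrt{\nu_i}$.

The scale $\sqrt\mu$ is that of the smoothing $\sqrt{s^2+\mu}$ of $|s|$ used in [1]. Assumption 1 is in force for the rest of this section. Under it, exact line searches are admissible in Algorithm 1 with $\delta=\ell/(2L)$ and $\sigma=1$.

*Stage* $i$ consists of the indices $a_i\le k\le b_i$ at which $g_k$ is computed from $f_i$. Thus $a_{i+1}=b_i+1$. We put $b_i=\infty$ if stage $i$ is never completed. For $i\ge1$ we have $\|g_k\|\ge m\nu_i$ when $a_i\le k<b_i$, and $\|g_{b_i}\|<m\nu_i$. A step between two iterates of the same stage is an *inner step*. Within stage $i$ we write

$$\nu=\nu_i,\quad z_k=x_k-\bar x_i,\quad h_k=f_i(x_k)-f_i(\bar x_i),\quad\Delta_k=h_k-h_{k+1},\quad Q_k=U_k^2h_k.$$

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\ell,L,M,\gamma,m,m_1,\delta,\sigma$. The notation $X\asymp Y$ means $cY\le X\le CY$.

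In Lemmas 2 and 3 we consider stages $i\ge1$ with $\nu_{i-1}\le1$. Since $f_i(x_k)\le f_i(x_{b_{i-1}})$, Assumption 1 gives

$$\|z_k\|\asymp\|g_k\|\asymp\sqrt{h_k},\qquad h_k\le C\nu.\tag{6}$$

In particular, the cosine of the angle between $u_k$ and $-g_k$ is of order $Q_k^{-1/2}$. If $\psi_k$ is the angle between $g_k$ and $w_i$, Taylor expansion at $\bar x_i$ gives

$$\frac{2h_k}{\|g_k\|^2}=\frac{\cos^2\psi_k}{\ell_i}+\frac{\sin^2\psi_k}{L_i}+O\big(\sqrt{h_k/\nu}\big).\tag{7}$$

**Lemma 2.** *There are constants $Q_*$ and $0<p\le1\le P$ such that every inner step with $Q_k\ge Q_*$ satisfies*

$$\delta t_k\le\Delta_k\le t_k\le C/U_k^2,\qquad h_{k+1}\ge h_k/2,\qquad\|u_{k+1}-u_k\|\le CU_k/\sqrt{Q_k},\tag{8}$$

$$(h_k/h_{k+1})^p\le U_{k+1}^2/U_k^2\le(h_k/h_{k+1})^P.\tag{9}$$

*If the line search is exact and $Q_j\ge Q_*$ for all $j$ in an interval $[k,k']$ of one stage, then $Q_{k'}\asymp Q_k$.*

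**Proof** Write $t=t_k$, $r=r_{k+1}$ and $U=U_k$. The function $\tau\mapsto f_i(x_k+\tau u_k)$ has slope $-1$ at $0$ and slope $r$ at $t$. Hence

$$\ell tU^2\le1+r\le LtU^2,\tag{10}$$

and Lemma 1 gives $t\le C/U^2$. Condition (3) and convexity give $\delta t\le\Delta_k\le t$. Thus $\Delta_k\le Ch_k/Q_k\le h_k/2$ if $Q_*$ is large. Also $\|u_{k+1}-u_k\|=(1+r)/\|g_{k+1}\|\le C/\sqrt{h_k}$. This proves (8).

The trapezoidal rule for the integral of the slope has error $O((tU)^3/\sqrt\nu)$, and $t^2U^3\le C/U$. Therefore

$$2\Delta_k=t\Big(1-r+O\big(\sqrt{h_k/(\nu Q_k)}\big)\Big).\tag{11}$$

For large $Q_*$, Equations (6), (8) and (11) give $\delta\le1-r<2$. By (5) and (10),

$$\frac{U_{k+1}^2}{U_k^2}-1=\frac{(1-r)(1+r)}{U^2\|g_{k+1}\|^2}\asymp\frac{\Delta_k}{h_{k+1}}=\frac{h_k}{h_{k+1}}-1.$$

Both sides are bounded, so (9) follows by taking logarithms.

For exact line searches, $r=0$ and $U_{k+1}^2=U_k^2+\lambda_{k+1}$. Put $E_k=2Q_k+u_k^Tz_k$. Since $|u_k^Tz_k|\le C\sqrt{Q_k}$, we have $E_k\asymp Q_k$ for large $Q_*$. Direct calculation gives

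$$E_{k+1}-E_k=\lambda_{k+1}\big(2h_{k+1}-g_{k+1}^Tz_{k+1}\big)+U^2(t-2\Delta_k).$$

Here $\lambda_{k+1}h_{k+1}\asymp tU^2\asymp\Delta_kU^2\asymp1$. By Taylor expansion and (11), both terms are $O(\sqrt{h_k/\nu})$. Consequently

$$|\ln E_{k+1}-\ln E_k|\le C\Delta_k/\sqrt{\nu h_k}.$$

The sum of $\Delta_k/\sqrt{h_k}$ over a stage is at most $2\sqrt{h_{a_i}}\le C\sqrt\nu$. This proves the last assertion. ∎

The next lemma is the key step. When $Q_k$ is large, the iterates circle the minimizer many times while descending very little. The test in (S.2) is then first passed near an end of the long axis of a level curve, whatever steps are chosen.

**Lemma 3.** *For every $\zeta\in(0,1)$ there are $Q^*\ge Q_*$ and $\nu^*>0$ with the following property. Suppose that stage $i$ is completed, $\nu_i\le\nu^*$, $Q_k\ge Q^*$ throughout the stage, and $h_{a_i}\ge(1+\zeta)h_{b_i}$. Then $|w_i^Tu_{b_i}|\le\zeta U_{b_i}$.*

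**Proof** Write $b=b_i$ and $w=w_i$. Fix $\eta\in(0,\zeta)$, and take $Q^*$ large in terms of $\eta$. Let $k'$ be the last index of the stage with $h_{k'}\ge(1+\eta)h_b$. By (8), $h_{k'}\le(1+2\eta)h_b=O(\nu^2)$.

Suppose that $|w^Tu_k|\ge\eta U_k$ for all $k'\le k<b$. By (8), these numbers $w^Tu_k$ have the same sign. Since $U_k$ increases by (9) and $t_k\ge\Delta_k$,

$$|w^T(x_b-x_{k'})|\ge\eta U_{k'}(h_{k'}-h_b)\ge\tfrac12\eta^2\sqrt{Q_{k'}h_{k'}}.$$

The left side is at most $C\sqrt{h_{k'}}$, which is impossible for large $Q^*$.

Hence $|w^Tu_k|<\eta U_k$ for some $k\in[k',b)$. Both $w$ and $g_k$ are then almost orthogonal to $u_k$. Since $n=2$, we get $\sin\psi_k\le2\eta$. Moreover, $\|g_b\|<m\nu\le\|g_k\|$, so

$$\frac{2h_b}{\|g_b\|^2}\ge\frac1{1+2\eta}\,\frac{2h_k}{\|g_k\|^2}=\frac1{\ell_i}+O(\eta+\sqrt\nu).$$

As $1/\ell_i-1/L_i\ge\gamma/L^2$, Equation (7) yields $\sin^2\psi_b=O(\eta+\sqrt\nu)$. Therefore

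$$|w^Tu_b|/U_b=O\big(\sqrt\eta+\nu^{1/4}+Q_b^{-1/2}\big).$$

Choose first $\eta$, and then $Q^*$ and $\nu^*$. ∎

**Theorem 1.** *Under Assumption 1 there is a constant $K$ with the following property. Suppose that, for one completed stage $j$, the angle $\vartheta$ between $d_{b_j}\neq0$ and $\bar x_{j+1}-\bar x_j$ satisfies*

$$\sin\vartheta\ge K\sqrt{\nu_j}.\tag{12}$$

*(i) Then $b_i\ge\exp(ci^2)$ for all large $i$.*

*(ii) If the run is infinite and its inner steps satisfy $g_{k+1}^Td_k\ge\rho g_k^Td_k$ for a fixed $\rho<1$, then $\ln b_i=\Theta(i^2)$.*

*(iii) If the line search is exact, then the run is infinite and*

$$\ln b_i=\tfrac12i^2\ln(1/m_1)+O(i).$$

*The implied constants in (ii) and (iii) may depend on the run.*

**Proof** Fix $\zeta=\gamma/(8M)$ in Lemma 3. We choose a large constant $B$ and then a large $K$. Note that (12) implies $\nu_i\le K^{-2}$ for all $i\ge j$. We claim that every stage $i>j$ that is reached satisfies

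$$\|g_{a_i}\|\ge B\nu_i.\tag{13}$$

The point $x_{a_{j+1}}$ lies on the line through $x_{b_j}$ with direction $d_{b_j}$. By (12), this line has distance at least $(\gamma K-m/\ell)\nu_j$ from $\bar x_{j+1}$. So (13) holds for $i=j+1$ if $K$ is large.

Assume (13) for stage $i$, and write $a=a_i$, $b=b_i$. We have $U_{a-1}\ge1/\|g_{a-1}\|>m_1/(m\nu)$. By Lemma 1, $|U_a^2-U_{a-1}^2|\le(\sigma B\nu)^{-2}$. For large $B$ it follows that

$$\tfrac12U_{a-1}^2\le U_a^2\le2U_{a-1}^2,\qquad Q_a\ge cB^2.\tag{14}$$

Suppose that $Q_a,\dots,Q_k\ge Q^*$ and that an inner step is taken from $x_k$. Then $h_{k+1}\ge h_k/2\ge c\nu^2$, and (9) gives

$$Q_{k+1}\ge U_a^2\,h_a^p\,h_{k+1}^{1-p}\ge cB^{2p}.$$

For large $B$, therefore, $Q_k\ge Q^*$ throughout the stage.

If the stage is completed, then $h_b\asymp\nu^2$ and $h_a\ge2h_b$, so Lemma 3 applies. It shows that the next search line has a unit normal within $2\zeta$ of $w_i$. The distance of this line from $\bar x_{i+1}$ is thus at least

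$$(\gamma-2\zeta M)\sqrt\nu-m\nu/\ell\ge\gamma\sqrt\nu/2.$$

Hence $\|g_{a_{i+1}}\|\ge\ell\gamma\sqrt\nu/2\ge B\nu_{i+1}$ if $K$ is large. This proves the claim.

The argument also shows that $h_{a_i}\asymp\nu_i$ and $h_{b_i}\asymp\nu_i^2$ in every completed stage $i\ge j+2$. By (9) and (14),

$$c\,\nu_i^{-p}\le U_{b_i}^2/U_{b_{i-1}}^2\le C\nu_i^{-P}.\tag{15}$$

Each inner step lowers $h_k$ by at most $C/U_{a_i}^2$, so

$$b_i-a_i\ge c\,\nu_iU_{b_{i-1}}^2.\tag{16}$$

Since $\sum_{s\le i}\ln(1/\nu_s)=\frac12i^2\ln(1/m_1)+O(i)$, Equations (15) and (16) prove (i).

In case (ii), $1+r_{k+1}\ge1-\rho$, so (10) gives $\Delta_k\ge\delta(1-\rho)/(LU_k^2)$. Within a stage, $U_k$ is bounded, by (9) and $h_k\ge c\nu^2$. Thus every stage is completed, and

$$b_i-a_i\le C\nu_iU_{b_i}^2/(1-\rho).\tag{17}$$

Together with (15), this proves (ii).

In case (iii), a step always exists and $h_k$ stays positive, so the run is infinite. Lemma 2 gives $Q_{b_i}\asymp Q_{a_i}$, which means that (15) holds with $p=P=1$. Equations (16) and (17) now give the stated formula. ∎

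The next result shows that the inherited direction is the cause.

**Theorem 2.** *Let Assumption 1 hold and use exact line searches. After every cut, reset $g_k$ to the gradient of the new merit function and $d_k$ to $-g_k$, letting a zero gradient trigger the next cut. Then $b_i=O(i^2)$ for each starting point.*

**Proof** Regard the point of the reset as the first iterate of the new stage. All steps are then inner steps, and (6) holds once $\nu_{i-1}\le1$. The stage starts with $Q_k=h_k/\|g_k\|^2\le1/(2\ell)$, and (5) gives $Q_{k+1}\le Q_k+1/(2\ell)$. Applying Lemma 2 to each maximal interval on which $Q_k\ge Q_*$ shows that $Q_k\le C$ throughout the stage.

Hence $\Delta_k\ge1/(2LU_k^2)\ge ch_k$. The stage therefore ends after $O(1+\ln(1/\nu_i))=O(i)$ steps. The same argument, with other constants in (6), shows that the finitely many earlier stages are finite. ∎

## 3. The Method without Smoothing and Its Linear Convergence

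Let $f:R^n\to R$ be locally Lipschitz and bounded below, with $n$ arbitrary. In this section, constants may depend on $f$ and on the run.

**Algorithm 2: Dai–Yuan Method without Smoothing**

(S.0) Take $x_0\in R^n$, $g_0\in\partial_Bf(x_0)$, $0<\delta<\rho<1$ and $k=0$.

(S.1) Stop if $g_k=0$. Otherwise define $d_k$ by (2).

(S.2) Choose $\alpha_k\ge0$, $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}\in\partial_Bf(x_{k+1})$ with

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\rho g_k^Td_k.$$

(S.3) Increase $k$ by one and return to (S.1).

The weak Wolfe steps of [11] are a special case of (S.2). In the notation of Lemma 1, the conditions read $f(x_{k+1})\le f(x_k)-\delta t_k$ and $r_{k+1}\ge-\rho$. Thus $\lambda_k>0$ by induction.

Because $\alpha_k=0$ is allowed, a step always exists. Indeed, let $t_k$ minimize $f(x_k+tu_k)+\delta t$ over $t\ge0$. The Clarke derivative of $f$ at $x_{k+1}$ in the direction $u_k$ is then at least $-\delta$, and it equals $g^Tu_k$ for some $g\in\partial_Bf(x_{k+1})$.

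By (5), $u_{k+1}$ is the orthogonal projection of $u_k$ onto the hyperplane $\{u:g_{k+1}^Tu=-1\}$. We therefore need a fact about projections. It is a form of known boundedness and absolute convergence results [18,19], and we include a proof.

**Lemma 4.** *Let $\mathcal V$ be a finite set of nonzero vectors. There is a constant $C$ such that, whenever $y_k$ is the orthogonal projection of $y_{k-1}$ onto $v_k^\perp$ with $v_k\in\mathcal V$,*

$$\sum_{k=1}^N\|y_k-y_{k-1}\|\le C\big(\|y_0\|^2-\|y_N\|^2\big)^{1/2}.$$

**Proof** We use induction on the dimension of $V=\operatorname{span}\{v_1,\dots,v_N\}$. Dimension zero is trivial. Let $C'$ be a constant valid for all smaller dimensions. Components orthogonal to $V$ do not change, so we may assume $y_0\in V$.

Divide the steps into consecutive shortest blocks whose vectors $v_k$ span $V$, followed by at most one incomplete block. Consider a block that starts at $y$, has path length $s$, and lowers the squared norm by $D$. The induction hypothesis applies to all of its steps except the last, so

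$$s\le(C'+1)\sqrt D\le(C'+1)\|y\|.$$

Each $v_k$ in the block satisfies $|v_k^Ty|\le s\|v_k\|$. As $\mathcal V$ is finite, a complete block has $\|y\|\le C''s\le C''(C'+1)\sqrt D$. Each complete block therefore reduces the norm by a fixed factor, and the total length is $O(\|y_0\|)$. The same inequality for the first block bounds $\|y_0\|$ by a multiple of $(\|y_0\|^2-\|y_N\|^2)^{1/2}$. ∎

**Theorem 3.** *Consider an infinite run of Algorithm 2.*

*(i) If $\{x:f(x)\le f(x_0)\}$ is bounded and $x^*$ is its only stationary point, then $x_k\to x^*$.*

*(ii) Suppose that $x_k\to x^*$, that $f$ is piecewise smooth near $x^*$, and that $x^*$ is sharp, meaning that $f(x)\ge f(x^*)+\kappa\|x-x^*\|$ near $x^*$ for some $\kappa>0$. Then $x_k$ and $f(x_k)$ converge R-linearly.*

**Proof** Normalize so that $x^*=0$ and $f(x^*)=0$, and put $h_k=f(x_k)$. In both parts, $\|g_k\|\le G$ for some $G$. Hence $\lambda_k\ge(1-\rho)/G^2$. Also $\sum t_k<\infty$.

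(i) The point $x^*$ is the unique global minimizer, so it suffices to show $h_k\to0$. Suppose not. The iterates then lie in a compact set without stationary points. By upper semicontinuity of $\partial f$, there is $\epsilon>0$ such that every convex combination of vectors $g_k$, taken over iterates of diameter at most $\epsilon$, has norm at least $\epsilon$.

Put $S_k=(\lambda_0+\dots+\lambda_k)^{1/2}$, which tends to infinity. By (5), $U_k\le\sqrt2S_k$, and for $a<b$,

$$\Big\|\frac{\sum_{a<k\le b}\lambda_kg_k}{\sum_{a<k\le b}\lambda_k}\Big\|=\frac{\|u_a-u_b\|}{S_b^2-S_a^2}\le\frac{\sqrt2}{S_b-S_a}.$$

In particular, $S_k-S_{k-1}<2/\epsilon$. We can thus choose $0=k_0<k_1<\cdots$ with $2/\epsilon\le S_{k_i}-S_{k_{i-1}}\le4/\epsilon$. The iterates with $k_{i-1}<k\le k_i$ have diameter greater than $\epsilon$, so

$$\epsilon<\sum_{k_{i-1}<k<k_i}t_kU_k\le Ci\sum_{k_{i-1}<k<k_i}t_k.$$

Dividing by $i$ and summing contradicts $\sum t_k<\infty$.

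(ii) We consider only large $k$. We may assume $h_k>0$, since otherwise the sequence is eventually constant. Each $g_k$ is the gradient of a selection function active at $x_k$ (see [17]), and this function vanishes at $0$. Let $v_k$ be its gradient at $0$. The $v_k$ range over a finite set, $g_k-v_k\to0$, and $g_k^Tx_k=h_k+o(\|x_k\|)$. By sharpness,

$$h_k\asymp\|x_k\|,\qquad g_k^Tx_k\ge h_k/2.\tag{18}$$

So $\|g_k\|$ and $\|v_k\|$ are bounded away from zero, and $U_{k+1}^2\le U_k^2+C$. Summation by parts in (5) gives

$$\frac12\sum_{a<j\le k}\lambda_jh_j\le\sum_{a<j\le k}\lambda_jg_j^Tx_j=u_a^Tx_a-u_k^Tx_k+\sum_{a\le j<k}t_jU_j^2.\tag{19}$$

The main task is to show that $U_k$ is bounded. Let $a$ and $U=U_a$ be large, and let $\theta\in(0,1/2)$ be a small constant. Let $b>a$ be the first index with $\|u_b-u_a\|>\theta U$, or $b=\infty$ if there is none.

For finite $k\in[a,b]$ we have $U_k\le2U$ and

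$$\frac{U^2}2\sum_{a\le j<k}t_j\le u_a^T(x_k-x_a)\le CUh_a.$$

Thus $\sum_{a\le j<k}t_j\le Ch_a/U$. Since $g_a^Tu_j\ge-1-G\theta U$ for $a\le j<b$, it follows that

$$g_a^Tx_k\ge h_a/2-C(1/U+G\theta)h_a\ge h_a/4,$$

once $\theta$ is fixed small enough and $U$ is large. Hence $h_k\ge ch_a$. Now (19) yields

$$\sum_{a<j\le k}\lambda_j\le CU.\tag{20}$$

In particular, $b$ is finite.

Let $P_j$ be the orthogonal projection onto $v_j^\perp$, let $\hat v_j=v_j/\|v_j\|$, and put $\epsilon_a=\sup_{j>a}\|g_j-v_j\|$. For $a<j\le b$, Equation (5) gives

$$u_j=P_ju_{j-1}+(\hat v_j^Tu_j)\hat v_j-\lambda_jP_j(g_j-v_j),\qquad|\hat v_j^Tu_j|\le C(1+\epsilon_aU).$$

For a unit vector $y$, the sum $\sum_{a<j\le b}|y^TP_b\cdots P_{j+1}\hat v_j|$ is the length of the path $y,\ P_by,\ P_{b-1}P_by,\dots$. By Lemma 4 it is at most $C$. Iterating the recursion and using (20), we obtain, with $\Pi=P_b\cdots P_{a+1}$,

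$$\|u_b-\Pi u_a\|\le C(1+\epsilon_aU).\tag{21}$$

For large $a$ and $U$, this gives $\|\Pi u_a-u_a\|\ge\theta U/2$. Lemma 4 then gives $\|\Pi u_a\|\le(1-2\theta')U$ for a constant $\theta'>0$. Using (21) again, $U_b\le(1-\theta')U$.

We have shown that there is $\bar U$ such that, at any late index with $U_a\ge\bar U$, the norm subsequently falls to at most $(1-\theta')U_a$ without first exceeding $2U_a$. Since also $U_{k+1}^2\le U_k^2+C$, the sequence $U_k$ is bounded.

Finally, $\sum_{j\ge a}t_j\le h_a/\delta$, so (19) gives $(k-a)h_k\le Ch_a$. Thus $h_k$ halves within a fixed number of iterations. Equation (18) transfers the rate to $x_k$. ∎

**Corollary 1.** *Let $F$ be piecewise smooth, $\Phi(x)=\min(x,F(x))$ and $f=\|\Phi\|_\infty$. Suppose that Problem (1) has at most one solution and that $\{f\le f(x_0)\}$ is bounded. Suppose also that, at each point $x$ of this set, every matrix whose $j$th row lies in $\partial\Phi_j(x)$ for all $j$ is nonsingular. Then Algorithm 2 stops at the solution or converges to it R-linearly.*

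**Proof** If $f(x)>0$, then $\partial f(x)$ lies in the convex hull of the sets $\operatorname{sign}(\Phi_j(x))\,\partial\Phi_j(x)$ with $|\Phi_j(x)|=f(x)$. Nonsingularity excludes $0$ from this hull. Hence the minimizer of $f$ is the solution, and it is the only stationary point in the level set. Clarke's inverse function theorem [16] gives $\Phi$ a Lipschitz local inverse there, so the minimizer is sharp. Theorem 3 applies. ∎

The nonsingularity condition holds if every matrix $W$ with rows from the sets $\partial F_j(x)$ is a $P$-matrix. Indeed, the matrices in Corollary 1 have the form $D+(I-D)W$ with $D$ diagonal and $0\preceq D\preceq I$. Their determinants are convex combinations of $1$ and the principal minors of $W$.

## 4. An Explicit Example

**Example 1.** Let $F(x)=(x^{(1)},|x^{(2)}|)^T$, with $|x^{(2)}|$ smoothed by $\sqrt{(x^{(2)})^2+\mu}$ as in [1]. The only solution is $0$, and $\Psi(x)\asymp\|x\|^2$.

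Put $\chi_q(y)=q\sqrt{1+y^2}-y$, $q_1=1/\sqrt2$ and $q_2=\sqrt2-1$. Then

$$\Psi_\mu(x)=\mu\Psi_1(x/\sqrt\mu),\qquad\Psi_1(x)=\chi_{q_1}(\sqrt2x^{(1)})^2+\tfrac12\chi_{q_2}(x^{(2)})^2.$$

With $s=y/\sqrt{1+y^2}$, we have

$$(\chi_q^2/2)''=1+q^2-3qs+qs^3\in[(1-q)^2,(1+q)^2],$$

and this function is Lipschitz in $y$. The minimizer of $\Psi_1$ is $\bar x=(1/\sqrt2,\sqrt{q_2/2})^T$. The Hessian there is $A=\operatorname{diag}(1,4q_2^2)$, where $4q_2^2<1$. So Assumption 1 holds with $\bar x_i=\sqrt{\nu_i}\,\bar x$ and $w_i=(0,1)^T$.

Let $N(\varepsilon)$ be the first $k$ with $\Psi(x_k)\le\varepsilon$, which is the stopping rule of [1]. Put $N(\varepsilon)=\infty$ if there is no such $k$.

**Theorem 4.** *Consider Example 1 with $m_1\in[1/4,1)$, and let $\varepsilon\to0$ along a fixed run.*

*(i) If $\mu_0$ is sufficiently small and $x_0^{(2)}=\bar x_0^{(2)}$, then every run of Algorithm 1, including that of [1], has $N(\varepsilon)\ge\exp(c\ln^2(1/\varepsilon))$.*

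*(ii) For all $\mu_0,m>0$, there is a nonempty open set of starting points from which Algorithm 1 with exact line searches has*

$$\ln N(\varepsilon)=\frac{\ln^2(1/\varepsilon)}{2\ln(1/m_1)}+O(\ln(1/\varepsilon)).$$

*(iii) From every starting point, the restarted method of Theorem 2 has $N(\varepsilon)=O(\ln^2(1/\varepsilon))$, and the method of Corollary 1 has $N(\varepsilon)=O(\ln(1/\varepsilon))$.*

**Proof** We first exclude accidental passages close to the solution. Calculation gives $\Psi_1(2\bar x)<1/4$ and $\Psi_1(0)>1/2$. By convexity, $\Psi_1(\bar x/\sqrt{m_1})<1/4$. In a stage $i\ge1$ with small $\nu_i$, therefore,

$$\Psi_1(x_k/\sqrt{\nu_i})\le\Psi_1(x_{b_{i-1}}/\sqrt{\nu_i})=\Psi_1\big(\bar x/\sqrt{m_1}+O(\sqrt{\nu_i})\big)<1/3.$$

So $\Psi(x_k)\asymp\nu_i$ throughout such a stage. If the earlier iterates stay away from $0$, accuracy $\varepsilon$ is first reached, if at all, in a stage

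$$i=\frac{\ln(1/\varepsilon)}{\ln(1/m_1)}+O(1).$$

The earlier iterates in the constructions below do stay away from $0$. For (i) and (ii), it thus remains to verify (12).

(i) Since $\Psi_{\mu_0}$ is separable, stage $0$ stays on the horizontal line through $\bar x_0$. If the run does not get past this stage, then $N(\varepsilon)=\infty$ for small $\varepsilon$. Otherwise $d_{b_0}$ is horizontal while $\bar x$ is not, so (12) holds with $j=0$ for small $\mu_0$.

(ii) Fix a large $j$. Let $\mathcal L$ be a line through $\bar x_0$ whose direction $e$ makes an angle $\omega$ of order $\nu_j$ with $\bar x$. Let $y_i$ minimize $f_i$ on $\mathcal L$, and let $\bar n$ be a unit normal to $\bar x$. The gradient at $y_i$ is normal to $\mathcal L$. Taylor expansion gives, uniformly for $1\le i\le j$ as $j\to\infty$,

$$\|\nabla f_i(y_i)\|=(1+o(1))\,\frac{\|\bar x\|(\sqrt{\nu_0}-\sqrt{\nu_i})\sin\omega}{\bar n^TA^{-1}\bar n}.$$

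Choose $\omega$ so that the fraction equals $m\nu_j/\sqrt{m_1}$ for $i=j$. Then $0<\|\nabla f_i(y_i)\|<m\nu_i$ for $1\le i<j$.

Let $v_0\ne0$ be orthogonal to $A^2e$. It is not an eigenvector of $A$. Start from $x_0=\bar x_0+\tau v$, and let $(\tau,v)\to(0^+,v_0)$. Then $g_1\ne0$, stage $0$ ends after one step, $x_1\to\bar x_0$ and $U_1\to\infty$. In the limit $d_1$ is $A$-conjugate to $Av_0$, so the search line tends to $\mathcal L$.

By induction, $x_{i+1}\to y_i$ for $1\le i\le j$. Indeed, each of these steps changes $u_k$ by a bounded vector, so the limiting line remains $\mathcal L$. Stages $1,\dots,j-1$ have one iterate each. For $(\tau,v)$ close enough to the limit, (8) and (9) show that $Q_k$ is as large as we wish throughout stage $j$. That stage is completed, by the argument preceding (17).

Suppose that (12) fails at stage $j$. Then $u_{a_j}$ and $u_{b_j}$ are both almost parallel to $\bar x$, so $g_{a_j}$ and $g_{b_j}$ are almost parallel to $\bar n$. By (7),

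$$\frac{h_{a_j}}{h_{b_j}}=(1+o(1))\frac{\|g_{a_j}\|^2}{\|g_{b_j}\|^2}\ge\frac{1+o(1)}{m_1}.$$

For large $j$, Lemma 3 with a small fixed $\zeta$ shows that $u_{b_j}$ is almost horizontal. This is a contradiction. Thus (12) holds on a nonempty open set of starting points.

(iii) The first bound follows from Theorem 2 and $\Psi(x_{b_i})=O(\nu_i)$. The second follows from Corollary 1, because $\Phi(x)=x$. ∎

Part (ii) includes the values $m=1.5$, $m_1=0.5$ and $\mu_0=0.2$ used in [1]. It is an asymptotic statement and does not conflict with the experiments there, which concern other problems and stop at $\varepsilon\ge10^{-4}$.

## 5. Conclusions

Under Assumption 1, one misaligned cut makes the smoothing Dai–Yuan method either fail or need at least $\exp(ci^2)$ iterations for $i$ cuts. With exact line searches the count is $\exp(\frac12i^2\ln(1/m_1)+O(i))$, and a restart at each cut lowers it to $O(i^2)$. For the piecewise smooth problems of Corollary 1, the same direction formula converges R-linearly with neither smoothing nor restarts.

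All of these bounds count iterations, not function evaluations. We have not proved that (12) holds for almost every starting point, and Lemma 3 uses two dimensions. Both extensions remain open.

## References

1. Chu, A.; Du, S.; Su, Y. A new smoothing conjugate gradient method for solving nonlinear nonsmooth complementarity problems. *Algorithms* **2015**, *8*, 1195–1209.
2. Dai, Y.H.; Yuan, Y. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **1999**, *10*, 177–182.
3. Dai, Y.H. Conjugate gradient methods with Armijo-type line searches. *Acta Math. Appl. Sin.* **2002**, *18*, 123–130.
4. Chen, X.; Zhou, W. Smoothing nonlinear conjugate gradient method for image restoration using nonsmooth nonconvex minimization. *SIAM J. Imaging Sci.* **2010**, *3*, 765–790.
5. Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.* **2005**, *103*, 127–152.
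6. Bian, W.; Chen, X. Worst-case complexity of smoothing quadratic regularization methods for non-Lipschitzian optimization. *SIAM J. Optim.* **2013**, *23*, 1718–1741.
7. Powell, M.J.D. Restart procedures for the conjugate gradient method. *Math. Program.* **1977**, *12*, 241–254.
8. Das Gupta, S.; Freund, R.M.; Sun, X.A.; Taylor, A. Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.
9. Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* **1975**, *3*, 145–173.
10. Bethke, F.; Griewank, A.; Walther, A. A semismooth conjugate gradients method: Theoretical analysis. Optimization Online, 2023.
11. Lewis, A.S.; Overton, M.L. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* **2013**, *141*, 135–163.
12. Asl, A.; Overton, M.L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* **2020**, *35*, 223–242.
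13. Asl, A.; Overton, M.L. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292, 2018.
14. Xie, Y. BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599, 2026.
15. Gebken, B. Technical results on the convergence of quasi-Newton methods for nonsmooth optimization. arXiv:2511.03296, 2025.
16. Clarke, F.H. *Optimization and Nonsmooth Analysis*; Wiley: New York, NY, USA, 1983.
17. Scholtes, S. *Introduction to Piecewise Differentiable Equations*; Springer: New York, NY, USA, 2012.
18. Aharoni, R.; Duchet, P.; Wajnryb, B. Successive projections on hyperplanes. *J. Math. Anal. Appl.* **1984**, *103*, 134–138.
19. Güntürk, C.S.; Thao, N.T. Unrestricted iterations of relaxed projections in Hilbert space: Regularization, absolute convergence, and statistics of displacements. arXiv preprint, 2019.
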